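# Sampled nonlinear primal-dual hybrid gradient methods with an optimal number of passes for zero-sum matrix games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear primal-dual hybrid gradient (PDHG) methods solve a zero-sum game by reading its $m\times n$ payoff matrix repeatedly. When the matrix does not fit in memory, the number of passes over it governs their cost. They need on the order of $1/\epsilon$ passes for accuracy $\epsilon$, and the best bound we know of for any method is $\tilde O(\epsilon^{-2/3})$. This paper determines the optimal number. We replace the extrapolation step of the nonlinear PDHG method by a game built from sampled rows and columns. The resulting method reaches duality gap $\epsilon$ in $O(\epsilon^{-1/2}\log(mn))$ passes and stores $(m+n)\,\mathrm{poly}(1/\epsilon,\log(mn))$ entries. We then prove that every randomized algorithm making fewer than $\lfloor(12\epsilon)^{-1/2}\rfloor$ passes over an $n\times n$ game needs $\tilde\Omega(\epsilon^7n^2)$ bits of memory, even to estimate the value. With $n^{1+\gamma}$ bits, $0<\gamma<1$, and $n$ large, the optimal number of passes is $\Theta(\epsilon^{-1/2})$, with no logarithmic factor. For games with entropy regularization $\lambda$, we reduce the number of passes from $\tilde O(\lambda^{-1}\log(1/\epsilon))$ to $\tilde O(\lambda^{-1/2})+O(\log(1/\epsilon))$, and the exponent $1/2$ is again optimal.

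**Keywords:** Matrix games, primal-dual methods, Bregman divergences, streaming algorithms, lower bounds.

## 1 Introduction

### Overview

The nonlinear PDHG method solves a saddle-point problem through proximal steps taken with respect to Bregman divergences [8, 13]. Darbon and Langlois [13] observed that suitable divergences make both an iteration and the computation of the stepsizes about as cheap as reading the data. The total cost is then determined by how often the data must be read, and they proposed accelerated methods to make this number small.

As an example, take the matrix game
$$
\min_{x\in\Delta_n}\max_{y\in\Delta_m}\ \{\lambda\mathcal H(x)+\langle y,Ax\rangle-\lambda\mathcal H(y)\},\tag{1}
$$
where $|A_{ij}|\le1$, $\lambda\ge0$ and $\mathcal H$ is the negative entropy. From a pair $(\bar x,\bar y)$, the nonlinear PDHG method computes, entrywise,
$$
x^+\propto\big(\bar x\,e^{-\tau A^{\top}\tilde y}\big)^{1/(1+\tau\lambda)},\qquad
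y^+\propto\big(\bar y\,e^{\tau A\tilde x}\big)^{1/(1+\tau\lambda)},\tag{2}
$$
where the intermediate points $\tilde x,\tilde y$ are obtained from recent iterates by extrapolation. Up to logarithms of the dimensions, it makes $1/\epsilon$ passes over $A$ when $\lambda=0$ and $\lambda^{-1}\log(1/\epsilon)$ passes when $\lambda>0$.

Rates of this kind are usually compared with lower bounds for methods that extract one matrix-vector product from each pass. A pass can supply much more than that. We ask how many passes are needed if the only restriction is that the matrix cannot be stored.

The answer is $\epsilon^{-1/2}$, and iteration (2) attains it with different intermediate points. Split each strategy into a part of mass $1-\delta$ dominated by a multiple of the current iterate and a remainder of mass $\delta$. Rows and columns sampled from the current iterate represent the dominated parts. Three of the four terms in $\langle y,Ax\rangle$ involve a dominated part and can be evaluated on the sample. The fourth is at most $\delta^2$. One pass therefore solves the game to accuracy $O(\delta^2)$ on a Kullback–Leibler ball of radius $\delta$, and about $\log(mn)/\delta$ such balls suffice.

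### Related work

The $1/\epsilon$ rate for matrix games is due to Nemirovski [20] and Nesterov [21], and for the nonlinear PDHG method to Chambolle and Pock [8]. Linear rates for $\lambda>0$ appear in [7, 13]. Karmarkar, O'Carroll and Sidford [15] reduced the number of matrix-vector products, and hence of passes, to $\tilde O(\epsilon^{-2/3})$ by treating a learned model of $A$ implicitly. Lower bounds on the number of products were proved by Kornowski and Shamir [16] for deterministic algorithms and by Wu and Fang [24] for randomized ones. These bounds do not limit the number of passes, because many products can share a pass. The method of Grigoriadis and Khachiyan [14] reads only $\tilde O(\epsilon^{-2})$ rows and columns, but it chooses them one after another.

Several ingredients of our method have precedents. Solving a sampled problem and then reweighting, with larger samples giving fewer rounds, goes back to Clarkson [10]. It gives multi-pass algorithms for low-dimensional linear programs [3], and $O(\epsilon^{-1}\log n)$ passes for approximate matching [1]. Games restricted to known rows and columns are the basis of the double oracle method [18], and sampling from strategies of bounded density is used in [12]. Our stepsize rule is in the spirit of large-step proximal methods [19] and ball oracles [6]. The new element is a local game whose error is quadratic in the radius of the ball.

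Our lower bound is a form of pointer chasing [22]. Assadi, Chen and Khanna [2] used hidden pointers to prove polynomial pass lower bounds for exact graph problems. We hide the pointers in planted submatrices, whose communication complexity is studied in [23], and use information arguments in the style of [4]. We know of no earlier lower bound for matrix games that is polynomial in $1/\epsilon$ and holds for all algorithms with subquadratic memory.

### Our contributions

Section 3 gives a method with rate $O(1/K^2)$ in the number $K$ of passes, for games with no strong convexity. Section 4 treats entropy-regularized games. Section 5 proves a matching lower bound that places no restriction on the form of the algorithm. Theorem 5.2 combines these results and is the main result of the paper. Table 1 lists the notation, and Appendix A states the standard facts we use.

**Table 1: Notation.** Logarithms are natural unless a base is shown.

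| Notation | Meaning |
|---|---|
| $\Delta_n$ | Probability vectors in $\mathbb R^n$ |
| $\mathcal H(x)$, $\mathrm{KL}(x,\bar x)$ | $\sum_jx_j\log x_j$ and $\sum_jx_j\log(x_j/\bar x_j)$ |
| $D(z,\bar z)$ | $\mathrm{KL}(x,\bar x)+\mathrm{KL}(y,\bar y)$, for $z=(x,y)$ and $\bar z=(\bar x,\bar y)$ |
| $h(\delta)$ | $-\delta\log\delta-(1-\delta)\log(1-\delta)$ |
| $\ell$ | $\log(mn)$ |
| $\mathrm{val}(A)$ | Value of (1) for $\lambda=0$ |
| $\mathrm{gap}(x,y)$ | $\max_i[Ax]_i-\min_j[A^\top y]_j$ |
| $z_s=(x_s,y_s)$ | Unique saddle point of (1) for $\lambda>0$ |

## 2 Setup

An algorithm with $P$ *passes* and $S$ bits of *memory* sees the entries of $A$ row by row, $P$ times. It keeps a state of $S$ bits from one entry to the next, and its answer is a function of the final state. Computation and randomness are unrestricted.

A *batch* is a pass that only copies a list of rows and columns chosen beforehand. The order of the entries is irrelevant to a batch. An algorithm made of batches needs to remember only the copied entries and their indices.

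Our iteration takes a pair $\bar z=(\bar x,\bar y)$ and parameters $\delta,\rho,s$. It uses two batches and returns a pair $z^+$. For a probability vector $w$, let $\mathcal C(w)$ be the set of probability vectors bounded entrywise by $\rho w$.

**Step 1 (first batch).** Draw $s$ column indices from $\bar x$ and $s$ row indices from $\bar y$, independently. Let $u\in\Delta_n$ and $w\in\Delta_m$ be their empirical distributions. Copy these columns and rows.

**Step 2 (local game).** For $\mathsf y=(y',y'')\in\mathcal C(w)\times\Delta_m$, put
$$
y^\delta=(1-\delta)y'+\delta y'',\qquad
E(\mathsf y)=(1-\delta)\big(\mathrm{KL}(y',w)+\langle y',\log\bar y\rangle\big)+\delta\mathcal H(y'').
$$
For $\mathsf x=(x',x'')\in\mathcal C(u)\times\Delta_n$, define $x^\delta$ and $E(\mathsf x)$ in the same way from $u$ and $\bar x$. The function
$$
\mathcal M(\mathsf x,\mathsf y)=\lambda E(\mathsf x)+\langle y^\delta,Ax^\delta\rangle-\delta^2\langle y'',Ax''\rangle-\lambda E(\mathsf y)\tag{3}
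$$
is convex-concave. It depends only on the copied entries, because the terms in $\langle y'',Ax''\rangle$ cancel and $x',y'$ are supported on the samples. Find $(\hat{\mathsf x},\hat{\mathsf y})$ such that
$$
\mathcal M(\hat{\mathsf x},\mathsf y)-\mathcal M(\mathsf x,\hat{\mathsf y})\le\delta^2\quad\text{for all }\mathsf x,\mathsf y.\tag{4}
$$

**Step 3 (second batch).** Let $\tilde x$ and $\tilde y$ be the empirical distributions of $s$ independent draws from $\hat x^\delta$ and from $\hat y^\delta$. Copy the corresponding columns and rows, and compute $A\tilde x$ and $A^\top\tilde y$.

**Step 4 (proximal step).** Define $z^+$ by (2), where $\tau$ is the largest number in $(0,\delta^{-1}\log\rho]$ for which $D(z^+,\bar z)\le\delta\log\rho$.

The stepsize in Step 4 exists because $D(z^+,\bar z)$ is continuous in $\tau$ and vanishes at $\tau=0$.

### Assumptions

- **(A1)** $m,n\ge2$, $|A_{ij}|\le1$ and $0\le\lambda\le1$.
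- **(A2)** The vectors $\bar x,\bar y$ have positive entries, and each of $\lambda\log\bar x$ and $\lambda\log\bar y$ is within $\ell_\infty$-distance $1$ of a constant vector.
- **(A3)** $0<\delta\le1/2$, $\rho\ge e^2$, $0<\beta<1$ and $s\ge C_0\rho^2\delta^{-4}\log(mn/\beta)$, where $C_0$ is a sufficiently large absolute constant.

The uniform pair $z_0$ satisfies (A2), and $D(z,z_0)\le\ell$ for every $z$. The parameter $\rho$ trades memory for passes. Under these assumptions the iteration obeys the following descent rule.

**Lemma 2.1.** *Assume (A1)–(A3). Then $z^+$ satisfies (A2), and the following holds with probability at least $1-\beta$.*

*(a) If $\lambda=0$, then for every $z=(x,y)\in\Delta_n\times\Delta_m$,*
$$
\tau\big(\langle y,A\tilde x\rangle-\langle\tilde y,Ax\rangle-5\delta^2\big)\le D(z,\bar z)-D(z,z^+)-\delta\log\rho.\tag{5}
$$

*(b) If $\lambda>0$, then*
$$
D(z_s,z^+)\le\max\big\{D(z_s,\bar z)-\delta\log\rho,\ \ 6\delta^2/\lambda+2h(\delta)\big\}.\tag{6}
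$$

*Proof.* See Appendix B. ∎

## 3 The basic sampled nonlinear PDHG method

Let $\lambda=0$. The basic method starts at $z_0$ and repeats Steps 1–4 with fixed parameters. Write $\tau_k,\tilde x_k,\tilde y_k$ for the stepsize and intermediate points of iteration $k$, and set
$$
T_K=\sum_{k=1}^K\tau_k,\qquad X_K=\frac1{T_K}\sum_{k=1}^K\tau_k\tilde x_k,\qquad Y_K=\frac1{T_K}\sum_{k=1}^K\tau_k\tilde y_k.
$$

**Proposition 3.1.** *Assume (A1) with $\lambda=0$. Let $\epsilon,\beta\in(0,1)$ and $\rho\ge e^2$, and choose*
$$
\delta=\sqrt{\epsilon/5},\qquad K=\Big\lceil\frac{\ell}{\delta\log\rho}\Big\rceil,\qquad s=\big\lceil C_0\rho^2\delta^{-4}\log(mnK/\beta)\big\rceil.
$$
*Then:*

*(a) With probability at least $1-\beta$, we have $\mathrm{gap}(X_K,Y_K)\le\epsilon$.*

*(b) The method uses $2K$ batches of at most $s$ rows and $s$ columns each. With no further pass it obtains an interval of length $\mathrm{gap}(X_K,Y_K)$ that contains $\mathrm{val}(A)$.*

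*Proof.* See Appendix C. ∎

**Remark 3.1 (Work between passes).** Problem (3) is a composite bilinear problem on products of simplices and capped simplices. The nonlinear PDHG method of [8] with entropic divergences achieves (4) in $O(\delta^{-2}\log(mn\rho))$ inner iterations, each nearly linear in the $O(s(m+n))$ copied entries. Step 4 is a scalar search.

## 4 Accelerated methods for entropy-regularized games

For $\lambda>0$ we proceed in two phases. The first approaches the saddle point, and its cost does not depend on the final accuracy. The second halves the error at every pass, whatever the value of $\lambda$.

### 4.1 Reaching a neighborhood of the saddle point

Put $J=\lceil\log_2(8\ell/\lambda^2)\rceil$ and $\Lambda=8+4\log(1/\lambda)$. For $i=1,\dots,J$, let
$$
d_i=2^{-i}\ell,\qquad
\delta_i=\min\Big\{\frac12,\ \sqrt{\frac{\lambda d_i}{12}},\ \frac{d_i}{4\Lambda}\Big\},\qquad
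K_i=\Big\lceil\frac{d_i}{\delta_i\log\rho}\Big\rceil,
$$
and let $K=\sum_iK_i$. The method starts at $z_0$. In stage $i$ it performs $K_i$ iterations with $\delta=\delta_i$ and $s=\lceil C_0\rho^2\delta_i^{-4}\log(mnK/\beta)\rceil$. Let $z_K=(x_K,y_K)$ be the last iterate.

**Proposition 4.1.** *Assume (A1) with $\lambda>0$, and let $\rho\ge e^2$ and $\beta\in(0,1)$. Then:*

*(a) With probability at least $1-\beta$, both $\|x_K-x_s\|_1$ and $\|y_K-y_s\|_1$ are at most $\lambda/2$.*

*(b) The method uses $2K$ batches of $O(\rho^2\lambda^{-10}\log(mnK/\beta))$ rows and columns, where*
$$
K=O\Big(\frac{\sqrt{\ell/\lambda}+\ell}{\log\rho}+\log\frac{2\ell}{\lambda}\Big).
$$

*Proof.* See Appendix C. ∎

### 4.2 Linear convergence at a rate independent of the regularization

The second phase works with real vectors $p\in\mathbb R^m$ and $q\in\mathbb R^n$. They represent the strategies $y\propto e^{p/\lambda}$ and $x\propto e^{-q/\lambda}$, and their error is
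$$
\theta(p,q)=\max\{\|p-Ax_s\|_\infty,\ \|q-A^\top y_s\|_\infty\}.
$$
Let $u,w$ be the empirical distributions of $s$ independent draws from $x$ and from $y$. In one pass, copy the sampled columns and rows and compute $a=A(x-u)$ and $b=A^\top(y-w)$. Let $(x',y')$ be the saddle point of
$$
\lambda\mathrm{KL}(x',u)+\langle x',b-q\rangle+\langle y',Ax'\rangle+\langle y',a-p\rangle-\lambda\mathrm{KL}(y',w)\tag{7}
$$
over probability vectors supported on the samples. Set $p^+=Ax'+a$ and $q^+=A^\top y'+b$.

**Proposition 4.2.** *Assume (A1) with $\lambda>0$, and let $\beta\in(0,1)$. If $\theta(p,q)\le\lambda/2$ and $s\ge C_0\lambda^{-4}\log(mn/\beta)$, then $\theta(p^+,q^+)\le\theta(p,q)/2$ with probability at least $1-\beta$.*

*Proof.* See Appendix D. ∎

**Remark 4.1.** After the first phase, one pass gives $p=Ax_K$ and $q=A^\top y_K$, for which $\theta\le\lambda/2$. After $\lceil\log_2(1/\epsilon)\rceil$ more passes, $\theta\le\lambda\epsilon/2$. Every entry of $(x,y)$ is then within a factor $e^{\epsilon}$ of the corresponding entry of $z_s$. For $\rho=e^2$ the total is $O(\sqrt{\ell/\lambda}+\ell+\log(1/\epsilon))$ passes. The sample sizes depend on $\epsilon$ only through the union bound over the passes.

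## 5 Optimality of the number of passes

**Proposition 5.1.** *Let $N,n\ge2$ be integers. Suppose a randomized algorithm makes at most $N-1$ passes with $S\ge1$ bits of memory. Suppose that, for every $n\times n$ matrix whose entries are multiples of $1/(2N)$ in $[-1,1]$, it estimates $\mathrm{val}(A)$ to within $1/(12N^2)$ with probability at least $2/3$. Then, for an absolute constant $c_0>0$,*
$$
S\ge\frac{c_0\,n^2}{N^{14}\log^4n}.
$$

*Proof.* See Appendix E. ∎

**Theorem 5.2.** *Fix $\gamma\in(0,1)$, let $c=\min\{\gamma,1-\gamma\}/24$, and let $n$ be sufficiently large. Consider $n\times n$ matrices with rational entries in $[-1,1]$ of denominator at most $n$, and algorithms with $n^{1+\gamma}$ bits of memory and success probability $2/3$.*

*(a) For $n^{-c}\le\epsilon\le1/48$, the least number $P$ of passes needed to estimate $\mathrm{val}(A)$ to within $\epsilon$ satisfies*
$$
\Big\lfloor\frac1{\sqrt{12\epsilon}}\Big\rfloor\le P\le2\Big\lceil\frac{18}{\gamma\sqrt\epsilon}\Big\rceil.
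$$
*Finding a pair with gap at most $\epsilon$ obeys the same upper bound and needs at least $\lfloor(24\epsilon)^{-1/2}\rfloor-1$ passes.*

*(b) For $n^{-c}\le\lambda\le1/\log n$, the least number $P$ of passes needed to find $x_s$ and $y_s$ to within $\ell_1$-distance $\lambda$ satisfies*
$$
\Big\lfloor\frac1{\sqrt{24\lambda\log n}}\Big\rfloor-1\le P\le O\Big(\frac1{\gamma\sqrt{\lambda\log n}}+\log\frac1\lambda\Big).
$$

*Proof.* For the upper bounds, apply Propositions 3.1 and 4.1 with $\rho=n^{\gamma/4}$ and $\beta=1/3$, so that $\ell/\log\rho=8/\gamma$. The copied entries and their indices occupy $O_\gamma(n^{1+\gamma/2}\epsilon^{-5/2}\log^2n)$ bits in (a) and $O_\gamma(n^{1+\gamma/2}\lambda^{-11}\log^2n)$ bits in (b). Both are $o(n^{1+\gamma})$.

For the lower bounds, Proposition 5.1 with $2\le N\le n^{c/2}$ requires at least $c_0n^{2-7c}/\log^4n$ bits, which exceeds $2n^{1+\gamma}$. Taking $N=\lfloor(12\epsilon)^{-1/2}\rfloor$ gives the first bound.

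If an algorithm returns a pair $(x,y)$, one more pass and $O(\log n)$ more bits compute $\langle y,Ax\rangle$ to within $n^{-c}$. When the gap is at most $\epsilon$, this estimates $\mathrm{val}(A)$ to within $2\epsilon$. In (b), the bounds $-\log n\le\mathcal H\le0$ give $|\langle y_s,Ax_s\rangle-\mathrm{val}(A)|\le\lambda\log n$. The error is therefore at most $3\lambda+\lambda\log n\le2\lambda\log n$. Apply Proposition 5.1 with $N=\lfloor(24\epsilon)^{-1/2}\rfloor$ and $N=\lfloor(24\lambda\log n)^{-1/2}\rfloor$, respectively. If $N<2$ there is nothing to prove. ∎

## 6 Discussion

Measured in passes, the optimal rate for large matrix games is $1/K^2$. It is attained by the nonlinear PDHG iteration (2) with intermediate points taken from a sampled game. The upper bound only copies rows and columns,. The lower bound allows arbitrary computation on everything that is read. Theorem 5.2(a) therefore also determines the number of adaptive rounds needed by algorithms that query rows, columns or single entries in parallel, with the same total budget of bits.

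The saving has a cost. The methods of [13] are deterministic and store $O(m+n)$ numbers, whereas ours are randomized and store polynomially more in $1/\epsilon$ or $1/\lambda$. We have not optimized these polynomials or tested the methods numerically. We do not know whether the exponent $1/2$ can be reached deterministically or with $O(m+n)$ numbers, nor whether the factor $\log(mn)$ is necessary when $\rho$ is constant.

# Appendices

## A Facts from probability and information theory

**Fact A.1 (Entropy [11]).** For probability vectors, $\mathrm{KL}(y,\bar y)\ge\frac12\|y-\bar y\|_1^2$ (Pinsker's inequality), and
$$
\mathcal H((1-\delta)y'+\delta y'')\ge(1-\delta)\mathcal H(y')+\delta\mathcal H(y'')-h(\delta).
$$
The function $h$ increases on $[0,1/2]$, and $h(\delta)\le\delta\log(e/\delta)$.

**Fact A.2 (Hoeffding's inequality [5]).** A sum of $s$ independent variables in $[-1,1]$ deviates from its mean by more than $r$ with probability at most $2e^{-r^2/(2s)}$.

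**Fact A.3 (Uniform deviations [5, 17]).** Let $i_1,\dots,i_s$ be independent copies of a random index $i$, and let $\varepsilon_1,\dots,\varepsilon_s$ be independent uniform signs. Let $\chi$ be $\rho$-Lipschitz, and let $\mathcal F$ be a bounded class of functions, each with $\max f-\min f\le R$. With probability at least $1-\beta$,
$$
\sup_{f\in\mathcal F}\Big|\frac1s\sum_l\chi(f(i_l))-\mathbb E\chi(f(i))\Big|
\le4\rho\,\mathbb E\sup_{f\in\mathcal F}\Big|\frac1s\sum_l\varepsilon_lf(i_l)\Big|+\rho R\sqrt{\frac{\log(1/\beta)}{2s}}.
$$
For the convex hull of $n$ functions bounded by $1$, the expected supremum on the right is at most $\sqrt{2\log(2n)/s}$.

**Fact A.4 (Shearer's inequality [9]).** Let $Q$ be a distribution on $\{\pm1\}^I$. Let $T\subset I$ be a random set that contains each index with probability $\alpha$, and let $Q_T$ be the marginal on $T$. Then $\mathbb E_T\,\mathrm{KL}(Q_T,\text{uniform})\le\alpha\,\mathrm{KL}(Q,\text{uniform})$.

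## B Proof of Lemma 2.1

Put $\eta=\delta^2/4$ and $r=\delta\log\rho$, and write $\hat x=\hat x^\delta$ and $\hat y=\hat y^\delta$. The proof has four parts: we control the sampling errors, decompose the points of a ball, bound the payoff on that ball, and analyze the proximal step. Each statement about $y$ has a counterpart for $x$, obtained by replacing $A$ with $-A^\top$.

**Part 1.** For $v\in\Delta_m$ and $p\in\mathbb R^m$, define
$$
F_v(p)=\max_{y\in\mathcal C(v)}\{\langle y,p-\lambda\log\bar y\rangle-\lambda\mathrm{KL}(y,v)\},\qquad
G(p)=\max_{y\in\Delta_m}\{\langle y,p\rangle-\lambda\mathcal H(y)\}.
$$
Then $F_{\bar y}(p)$ is the maximum of $\langle y,p\rangle-\lambda\mathcal H(y)$ over $\mathcal C(\bar y)$, so $F_{\bar y}\le G$. We claim that, with probability at least $1-\beta/4$,
$$
|F_w(Ax)-F_{\bar y}(Ax)|\le\eta\quad\text{for all }x\in\Delta_n.\tag{8}
$$

By (A2), $\lambda\log\bar y=g+g_0\mathbf 1$ with $\|g\|_\infty\le1$. The function $\chi(t)=\max_{0\le\nu\le\rho}\{\nu t-\lambda\nu\log\nu\}$ is convex and $\rho$-Lipschitz. Substitute $y_i=v_i\nu_i$ and dualize the constraint $\sum_iy_i=1$. Since $\nu\equiv1$ is strictly feasible,
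$$
F_v(Ax)+g_0=\min_{\mu\in\mathbb R}\Big\{\mu+\sum_iv_i\,\chi([Ax]_i-g_i-\mu)\Big\}.
$$
We have $1\in\partial\chi(\lambda)$ and $|[Ax]_i-g_i|\le2$. The objective is therefore nonincreasing for $\mu\le-3$ and nondecreasing for $\mu\ge3$, so we may restrict to $|\mu|\le3$.

Apply Fact A.3 to the functions $i\mapsto[Ax]_i-g_i-\mu$ with $x\in\Delta_n$ and $|\mu|\le3$. It bounds the left side of (8) by
$$
\frac{4\rho}{\sqrt s}\Big(\sqrt{2\log(2n)}+4+\sqrt{\tfrac12\log(4/\beta)}\Big),
$$
which is at most $\eta$ by (A3). This proves the claim.

Conditionally on Steps 1 and 2, Fact A.2 and a union bound give, with probability at least $1-\beta/4$,
$$
\|A(\tilde x-\hat x)\|_\infty\le\eta.\tag{9}
$$
From now on we assume (8), (9) and their counterparts. They hold together with probability at least $1-\beta$.

**Part 2.** We show that every $y\in\Delta_m$ with $\mathrm{KL}(y,\bar y)\le r$ has the form
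$$
y=(1-\delta)y'+\delta y'',\qquad y'\in\mathcal C(\bar y),\quad y''\in\Delta_m.\tag{10}
$$
The function $t\log t-t+1$ is nonnegative and lies above its tangent $t\log\rho-\rho+1$. Since $\log\rho\ge2$, it is at least $(t-\rho/2)_+\log\rho$. Taking $t=y_i/\bar y_i$ and averaging with respect to $\bar y$ gives
$$
\sum_i(y_i-\rho\bar y_i/2)_+\le\delta.
$$
Thus $v=\min\{y,\rho\bar y/2\}$ has mass at least $1-\delta\ge1/2$. The vector $y'=v/\|v\|_1$ lies in $\mathcal C(\bar y)$ and satisfies $(1-\delta)y'\le y$, which proves (10).

**Part 3.** Let $\hat E=E(\hat{\mathsf x})+E(\hat{\mathsf y})$ and
$$
\Psi(z)=\langle y,A\tilde x\rangle-\langle\tilde y,Ax\rangle-\lambda\mathcal H(x)-\lambda\mathcal H(y)+\lambda\hat E.
$$
Define
$$
V=\max_{\mathsf y}\{\langle y^\delta,A\hat x\rangle-\lambda E(\mathsf y)\}=(1-\delta)F_w(A\hat x)+\delta G(A\hat x),
$$
and let $V'=\max_{\mathsf x}\{-\langle\hat y,Ax^\delta\rangle-\lambda E(\mathsf x)\}$ be its counterpart. The term $\delta^2\langle y'',Ax''\rangle$ in (3) has absolute value at most $\delta^2$. Hence (4) gives
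$$
V+V'+\lambda\hat E\le3\delta^2.
$$

Let $D(z,\bar z)\le r$. By (9), (10), Fact A.1 and (8),
$$
\langle y,A\tilde x\rangle-\lambda\mathcal H(y)
\le(1-\delta)F_{\bar y}(A\hat x)+\delta G(A\hat x)+\eta+\lambda h(\delta)
\le V+2\eta+\lambda h(\delta).
$$
Adding the counterpart yields
$$
\Psi(z)\le4\delta^2+2\lambda h(\delta)\quad\text{whenever }D(z,\bar z)\le r.\tag{11}
$$

Now let $\lambda>0$. By the counterpart of (9), then (8) and $F_{\bar y}\le G$,
$$
\langle\tilde y,Ax_s\rangle-\lambda E(\hat{\mathsf y})
\le(1-\delta)F_w(Ax_s)+\delta G(Ax_s)+\eta
\le G(Ax_s)+2\eta.
$$
Here $G(Ax_s)=\langle y_s,Ax_s\rangle-\lambda\mathcal H(y_s)$. In the same way,
$$
-\langle y_s,A\tilde x\rangle-\lambda E(\hat{\mathsf x})\le-\langle y_s,Ax_s\rangle-\lambda\mathcal H(x_s)+2\eta.
$$
The sum of these two inequalities is
$$
\Psi(z_s)\ge-4\eta=-\delta^2.\tag{12}
$$

**Part 4.** The function $\tau\Psi(z)-D(z,\bar z)$ equals $-(1+\tau\lambda)(\mathcal H(x)+\mathcal H(y))$ plus an affine function. Its maximizer is the pair $z^+$ in (2). Therefore, for every $z$,
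$$
\tau\Psi(z)+(1+\tau\lambda)D(z,z^+)=D(z,\bar z)+\tau\Psi(z^+)-D(z^+,\bar z).
$$
In Step 4, either $D(z^+,\bar z)=r$ or $\tau=r/\delta^2$. In both cases $r-\tau\delta^2\le D(z^+,\bar z)\le r$. Applying (11) at $z^+$ gives
$$
\tau\Psi(z)+(1+\tau\lambda)D(z,z^+)\le D(z,\bar z)-r+\tau\big(5\delta^2+2\lambda h(\delta)\big).
$$
For $\lambda=0$ this is (5). For $\lambda>0$, take $z=z_s$, use (12), and divide by $1+\tau\lambda$. This bounds $D(z_s,z^+)$ by a convex combination of the two quantities in (6).

Finally, up to a constant vector, $\lambda\log y^+$ equals $(g+\tau\lambda A\tilde x)/(1+\tau\lambda)$, whose entries lie in $[-1,1]$. The same holds for $x^+$, so (A2) is preserved. ∎

## C Proofs of Propositions 3.1 and 4.1

In both methods we apply Lemma 2.1 conditionally on the past, with failure probability $\beta/K$. Its conclusion then holds at every iteration with probability at least $1-\beta$.

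**Part 1 (Proposition 3.1).** Summing (5) gives, for all $x,y$,
$$
T_K\big(\langle y,AX_K\rangle-\langle Y_K,Ax\rangle-5\delta^2\big)\le\ell-K\delta\log\rho\le0.
$$
Maximizing over $x,y$ proves (a). The vectors $AX_K$ and $A^\top Y_K$ are averages of vectors computed in Step 3. The interval from $\min_j[A^\top Y_K]_j$ to $\max_i[AX_K]_i$ contains $\mathrm{val}(A)$, which proves (b).

**Part 2 (Proposition 4.1).** We have $\lambda^2/16<d_J\le\lambda^2/8$ and $\Lambda\le8\lambda^{-1/2}$. It follows that $\delta_i\ge\lambda^{5/2}/512$, which gives the bound on the batch size.

We next check that $h(\delta_i)\le d_i/4$. The last bound gives
$$
\log(e/\delta_i)\le\log(512e)+\tfrac52\log(1/\lambda)\le\Lambda.
$$
By Fact A.1, $h(\delta_i)\le\delta_i\Lambda\le d_i/4$.

Since also $6\delta_i^2/\lambda\le d_i/2$, inequality (6) shows that during stage $i$,
$$
D(z_s,z^+)\le\max\{D(z_s,\bar z)-\delta_i\log\rho,\ d_i\}.
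$$
Thus $K_i$ iterations turn the bound $2d_i$ into the bound $d_i$. Initially $D(z_s,z_0)\le\ell=2d_1$. By induction $D(z_s,z_K)\le\lambda^2/8$, and Pinsker's inequality gives (a).

For the number of iterations,
$$
K\le J+\frac1{\log\rho}\sum_{i=1}^J\Big(2d_i+\sqrt{12d_i/\lambda}+4\Lambda\Big)
\le J+\frac{2\ell+9\sqrt{\ell/\lambda}+4\Lambda J}{\log\rho}.
$$
Both $\Lambda$ and $J$ are $O((\ell/\lambda)^{1/4})$, and $J=O(\log(2\ell/\lambda))$. This proves (b). ∎

## D Proof of Proposition 4.2

We first show that the true saddle point, transferred to the samples, nearly solves (7). We then use strong monotonicity. Products and quotients of vectors are entrywise. Put $\theta=\theta(p,q)$, $U=4\theta/\lambda$ and $\eta=\lambda^2/48$.

**Part 1.** Since $x_s\propto e^{-A^\top y_s/\lambda}$, we have $\|\log(x_s/x)\|_\infty\le2\theta/\lambda\le1$. Hence $f=x_s/x-1$ satisfies $\|f\|_\infty\le U$ and $\langle x,f\rangle=0$. By Fact A.2 and a union bound, the inequalities
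$$
|\langle u,f\rangle|\le\eta U,\qquad\|A((u-x)f)\|_\infty\le\eta U
$$
and their counterparts for $y$ hold with probability at least $1-\beta$.

Let $x^\circ\propto ux_s/x$ and $y^\circ\propto wy_s/y$ be probability vectors. From $(1+\langle u,f\rangle)x^\circ=u+uf$ we obtain
$$
x^\circ+x-u-x_s=-\langle u,f\rangle x^\circ+(u-x)f.
$$
Thus $r_1=Ax^\circ+a-Ax_s$ satisfies $\|r_1\|_\infty\le2\eta U$. So does $r_2=A^\top y^\circ+b-A^\top y_s$.

**Part 2.** The optimality conditions of (7) are $y'\propto we^{(Ax'+a-p)/\lambda}$ and $x'\propto ue^{-(A^\top y'+b-q)/\lambda}$. On the samples, and up to constant vectors, they give
$$
\lambda\log(y'/y^\circ)=A(x'-x^\circ)+r_1,\qquad
\lambda\log(x'/x^\circ)=-A^\top(y'-y^\circ)-r_2.
$$
Pair these identities with $y'-y^\circ$ and $x'-x^\circ$, and add. The bilinear terms cancel. With $\alpha=\|x'-x^\circ\|_1+\|y'-y^\circ\|_1$, Pinsker's inequality gives $\lambda\alpha^2/2\le2\eta U\alpha$. Consequently
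$$
\theta(p^+,q^+)\le\alpha+2\eta U\le6\eta U/\lambda=\theta/2.\qquad∎
$$

## E Proof of Proposition 5.1

The proof has five parts. We construct a chain of hidden constraints and show that its last link changes the value. We then factor the law of the memory states, show that a link with unknown endpoints is nearly invisible, and conclude that a pass uncovers at most one link.

Let $t=\lceil144N^2\log(100n)\rceil$ and $M=\lfloor n/(2Nt)\rfloor$. If $M=0$, the asserted bound is less than $1$ for small $c_0$. We may therefore assume $M\ge1$, so that $M\ge n/(4Nt)$.

**Part 1.** We build a matrix $B$. Its columns form $N$ *groups*, numbered $0,\dots,N-1$, and each group consists of $t$ sets of $M$ columns. A *pointer* $v_j$ is a vector supported on group $j$ with exactly one nonzero entry, equal to $\pm1$, in each of these $t$ sets. Fix $v_0$, and draw $v_1,\dots,v_{N-1}$ independently and uniformly.

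The first row of $B$ is $-v_0$. The other rows form $N$ *layers*, numbered $1,\dots,N$, and each layer consists of $t$ *blocks* of $M$ rows. A row in layer $j$ has independent uniform signs on groups $j-1$ and $j$, and zeros elsewhere. For $j=N$ only group $N-1$ is used. In every block choose one *hidden row*, independently and uniformly. Let $\omega$ denote all the pointers and hidden-row indices.

To *plant* layer $j$ is to overwrite each of its $t$ hidden rows by $v_{j-1}$ on the support of $v_{j-1}$ and, if $j<N$, by $-v_j$ on the support of $v_j$. Let $\mathbb P_k$ be the distribution in which exactly the layers $1,\dots,k$ are planted, and let $\mathbb E_k$ be its expectation.

The game is
$$
A=\tfrac12\big((B\mid-B)+N^{-1}e_1\mathbf 1^\top\big).
$$
We pad it to size $n\times n$ with copies of the first row and of one column, which does not change its value. The first row and its copies come first. The layers follow in the order $N,N-1,\dots,1$.

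**Part 2.** By Fact A.2, a sum of at most $2t$ independent uniform signs exceeds $t/(6N)$ in absolute value with probability at most $1/(50n)$.

Under $\mathbb P_{N-1}$, let $x$ consist of the positive and negative parts of $\xi=(Nt)^{-1}\sum_jv_j$. Since $\|\xi\|_1=1$, this is a strategy. The first row and all planted rows have payoff $0$ against it. Every other row has payoff $1/(2Nt)$ times a sum of at most $2t$ independent signs. With probability at least $49/50$,
$$
\mathrm{val}(A)\le\frac1{12N^2}.
$$

Under $\mathbb P_N$, let $y$ give mass $1/(N+1)$ to the first row and mass $1/((N+1)t)$ to each hidden row. On the support of every pointer, the two contributions to $B^\top y$ cancel. Every other entry of $B^\top y$ is $1/((N+1)t)$ times a sum of at most $2t$ independent signs. With probability at least $49/50$,
$$
\mathrm{val}(A)\ge\frac1{2(N+1)}\Big(\frac1N-\frac1{6N}\Big)\ge\frac5{18N^2}.
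$$

These bounds differ by more than twice the permitted error. The algorithm thus distinguishes $\mathbb P_N$ from $\mathbb P_{N-1}$ with advantage at least $2\cdot\frac23\cdot\frac{49}{50}-1>\frac14$. Fix its random choices so that this remains true. By adding idle passes, assume that it makes exactly $N-1$ passes.

**Part 3.** The *transcript* records the memory state after every block in every pass. It has at most $N^2tS$ bits and determines the answer.

For a prefix $\pi$ of a transcript, let $R_{j,a}(\pi)$ be the set of contents of block $a$ in layer $j$ that produce all the state transitions recorded for that block in $\pi$. An input generates $\pi$ if and only if every block lies in its set. Given $\omega$, the blocks are independent. The conditional probability of $\pi$ is therefore a product over the blocks.

Let $u_{j,a}(\pi)$ be the measure of $R_{j,a}(\pi)$ for an unplanted block. Let $u'_{j,a}(\pi,\omega)$ be its measure for a planted block, given $\omega$. A planted block is a uniform block conditioned on some of its entries, so $u_{j,a}=0$ implies $u'_{j,a}=0$. Set
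$$
L_{j,a}=u'_{j,a}/u_{j,a},\qquad L_j=\prod_{a=1}^tL_{j,a},
$$
with $0/0=1$. Passing from $\mathbb P_{j-1}$ to $\mathbb P_j$ multiplies the probability of $(\pi,\omega)$ by $L_j(\pi,\omega)$.

For $k<N$, let $\pi_k$ be the prefix that ends just before layer $k$ is read in pass $k$. Let $\pi_N$ be the whole transcript. The total variation distance between the laws of $(\pi_k,\omega)$ under $\mathbb P_{k-1}$ and $\mathbb P_k$ is
$$
\zeta_k=\mathbb E_{k-1}\big(1-L_k(\pi_k,\omega)\big)_+.\tag{13}
$$
Layer $1$ is not read in $\pi_1$, so $\zeta_1=0$. Part 2 gives $\zeta_N\ge1/4$.

**Part 4.** We claim that, for $1\le k\le N-1$,
$$
\mathbb E_{k-1}\big(1-L_{k+1}(\pi_k,\omega)\big)_+\le Nt\sqrt S/M.\tag{14}
$$
Under $\mathbb P_{k-1}$, the input does not involve $v_k$, the hidden-row indices of layer $k+1$, or $v_{k+1}$ when it exists. These variables are thus independent of $\pi_k$.

Condition on $\pi_k=\pi$ and fix a block $a$ of layer $k+1$. Let $T$ be the set of its entries that planting would overwrite, and let $\sigma$ be the signs that would be written. Each random entry of the block belongs to $T$ with probability $1/M^2$. Given $T$, the pattern $\sigma$ is uniform.

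Let $Q$ be the uniform distribution on $R_{k+1,a}(\pi)$. Bayes' rule gives $L_{k+1,a}=2^{|T|}Q_T(\sigma)$. Averaging $(1-L_{k+1,a})_+$ over $\sigma$ therefore gives the total variation distance between $Q_T$ and the uniform distribution. Since $\mathrm{KL}(Q,\text{uniform})=\log(1/u_{k+1,a}(\pi))$, Facts A.1 and A.4 and Jensen's inequality yield
$$
\mathbb E_{k-1}\big[(1-L_{k+1,a})_+\mid\pi_k=\pi\big]\le\sqrt{\frac{\log(1/u_{k+1,a}(\pi))}{2M^2}}.
$$

The product formula of Part 3 gives $\mathbb P_{k-1}(\pi_k=\pi)\le\prod_au_{k+1,a}(\pi)$. Hence $\mathbb E_{k-1}\sum_a\log(1/u_{k+1,a}(\pi_k))$ is at most the entropy of $\pi_k$, which is at most $N^2tS$. For nonnegative numbers, $(1-\prod_aL_a)_+\le\sum_a(1-L_a)_+$. Summing over the $t$ blocks and applying the Cauchy–Schwarz inequality proves (14).

**Part 5.** The layers are read in decreasing order. Between the end of $\pi_k$ and the end of $\pi_{k+1}$, the algorithm reads only the layers $k,\dots,1$ and then those of index greater than $k+1$. It does not read layer $k+1$. Hence
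$$
L_{k+1}(\pi_{k+1},\omega)=L_{k+1}(\pi_k,\omega).
$$
The integrand defining $\zeta_{k+1}$ in (13) is thus a function of $(\pi_k,\omega)$ with values in $[0,1]$. Replacing $\mathbb P_k$ by $\mathbb P_{k-1}$ changes its expectation by at most $\zeta_k$. By (14),
$$
\zeta_{k+1}\le\zeta_k+Nt\sqrt S/M.
$$
It follows that $1/4\le\zeta_N\le N^2t\sqrt S/M$, and so
$$
S\ge\frac{M^2}{16N^4t^2}\ge\frac{n^2}{256N^6t^4}\ge\frac{c_0n^2}{N^{14}\log^4n}.\qquad∎
$$
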